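\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{On the price of identifiability for parametric spectral measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models for extreme value copulas can be defined as convex hulls of fixed
spectral measures. Estimation of the weights requires identifiability, which
fails if the model contains all spectral measures. The extent of this
restriction is determined here. In dimension $d$, the set of all spectral
measures has to be shrunk by the factor $1/d$ to fit into an identifiable
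model, and a Marshall--Olkin basis attains this factor. The exact factor is
also found under permutation symmetries and for any support containing the
vertices of the unit simplex. Above it, models whose misspecification is
asymptotically undetectable admit no uniformly consistent estimator of the
weights. For spectral measures on a regular grid with $D$ free masses, shrunk
towards independence by a fixed factor $\lambda>1/d$, the number of
identifiable models needed is exponential in $D$. If identifiability is
dropped and $N$ candidate models are allowed, the number of basis elements
needed per model has, for fixed $d$ and $\lambda$, the exact order
$D+D^{k}/(1+\log N)^{k-1}$ with $k=\lceil\lambda d\rceil$.
\end{abstract}

\section{Introduction}

Convex combinations of spectral measures are again spectral measures. Beran
and Mainik \cite{BM} use this fact to build parametric families of extreme
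value copulas from a few basis elements, and they estimate the weights by
projecting a nonparametric estimator (see \cite{FGS} and \cite{GS12} for
projections on larger classes). Two properties are desirable in such a model.
It should contain many dependence structures, and its weights should be
identifiable, as is assumed in the central limit theorem of \cite{BM}.

These two aims are in conflict. In the bivariate case, the extreme points of
the set of spectral measures are the measures with at most two atoms
\cite{MS11}, \cite{TSF}, and an example in \cite{BM} shows that mixtures of
them do not determine their weights. In other words, the set of spectral
measures is not a simplex. Mai and Scherer \cite{MS20} later proved that the
exchangeable spectral measures do form a simplex. As far as we know, the
conflict has not been quantified. One may ask how much an identifiable model
can contain, and whether it helps to choose among several models. The choice
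of the number and type of basis elements is one of the questions left open in
\cite{BM}.

To measure the size of a model, we fix a copula $C_{*}$ and ask for which
$\lambda$ the model contains $C^{\lambda}C_{*}^{1-\lambda}$ for all $C$ in a
given class. For the class of all $d$-variate extreme value copulas, the best
value for an identifiable model turns out to be $\lambda=1/d$, even if
infinitely many basis elements are allowed. For copulas invariant under a
permutation group with $r$ orbits it is $1/r$, so that the example in
\cite{BM} and the uniqueness result in \cite{MS20} are explained by one
formula. We obtain the exact value for every support that contains the
vertices of the unit simplex. The same value is a statistical barrier. Above
it, a sequence of models cannot have both an undetectable misspecification
and uniformly estimable weights.

Model choice is studied for the regular grids of \cite{GS12}, with $d$ and
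$\lambda$ fixed and $C_{*}$ the independence copula. One identifiable model
suffices for $\lambda\le1/d$, whereas for $\lambda>1/d$ their number must grow
exponentially with the size of the grid. Without identifiability, we determine
the trade-off between the number of models and the number of basis elements
up to constant factors. Its exponent jumps at each of the values
$\lambda=1/d,\ldots,(d-1)/d$.

Some of the tools come from geometry and combinatorics. A simplex lying
between two homothetic $r$-dimensional parallelotopes forces their ratio to be
at least $r$ (Nevskii \cite{Nev}, also see \cite{Las}). Lemma~\ref{lem:box}
below is a stable version of this inequality for mixing measures. We also use
the box argument of Erd\H{o}s \cite{Erd}, a bound for disjoint families in the
style of \cite{ET}, and the ideas behind pulling and staircase triangulations
\cite{DRS}. All of these arguments are given in the form in which they are
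needed.

Section 2 fixes the notation. The optimal identifiable models are derived in
section 3. Section 4 contains the bounds for large samples and for fine grids.
Examples follow in section 5, and section 6 discusses the scope of the
results.

\section{Basic definitions}

Let $d\ge2$, let $\Delta=\{\w\in[0,1]^{d}:\sum_{j}w_{j}=1\}$, and let
$E=\{\ev_{1},\ldots,\ev_{d}\}$ be its set of vertices. A \emph{spectral
measure} is a Borel measure $\Psi$ on $\Delta$ with $\int w_{j}\,d\Psi=1$ for
$j=1,\ldots,d$. Its total mass is $d$. It defines the extreme value copula
\[
C(\mathbf{u})=\exp\Big(-\int_{\Delta}\max_{j}(-w_{j}\log u_{j})\,d\Psi(\w)\Big),
\]
and $C$ determines $\Psi$ (see e.g.\ \cite{GS12}, \cite{MS20}). The set $\Q$
of all spectral measures is weakly compact. Hence pointwise convergence of the
copulas implies weak convergence of the spectral measures.

We write $P_{\Psi}$ for the law with copula $C$ and unit Fr\'echet margins.
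For independent $\mathbf{X}\sim P_{\Psi}$, $\mathbf{X}'\sim P_{\Psi'}$ and
$\lambda\in[0,1]$, the componentwise maximum satisfies
\begin{equation}\label{eq:max}
\max\{\lambda\mathbf{X},(1-\lambda)\mathbf{X}'\}\sim
P_{\lambda\Psi+(1-\lambda)\Psi'}.
\end{equation}
The total variation norm of a signed measure is denoted by $\|\cdot\|_{1}$.
For probability measures we put $\TV(P,P')=\sup_{F}|P(F)-P'(F)|$, and for
spectral measures $\dist(\Psi,\Psi')=\TV(\Psi/d,\Psi'/d)$.

Independence corresponds to $\Pi=\sum_{j}\delta_{\ev_{j}}$. Put
$\nu_{\w}=\delta_{\w}-\sum_{j}w_{j}\delta_{\ev_{j}}$. By the moment
conditions, the spectral measures are exactly the measures
\begin{equation}\label{eq:rep}
\Psi=\Pi+\int_{\Delta\setminus E}\nu_{\w}\,dx(\w),\qquad
x\ge0,\quad\int w_{j}\,dx\le1\quad(j=1,\ldots,d).
\end{equation}
Here $x$ is the restriction of $\Psi$ to $\Delta\setminus E$. Note that $x$
may be replaced by any smaller measure without leaving $\Q$.

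For a Borel set $G\subset\Delta$, let $\Q(G)$ be the set of spectral measures
concentrated on $G$. If $G$ is finite, then $\Q(G)$ is a polytope. The atoms
of an extreme point are linearly independent vectors, so an extreme point has
at most $d$ atoms and is determined by its support. For $m\ge2$, the grid of
\cite{GS12} and the corresponding class are
\[
G_{m}=\{\w\in\Delta:m\w\in\mathbb{Z}^{d}\},\qquad\Q_{m}=\Q(G_{m}).
\]
By \eqref{eq:rep}, the dimension of $\Q_{m}$ is
$D=|G_{m}\setminus E|=\binom{m+d-1}{d-1}-d$.

A \emph{basis} is a measurable family $(\Psi_{t})_{t\in T}$ in $\Q$, indexed
by an arbitrary measurable space. The corresponding \emph{model} consists of
the mixtures $\Psi_{\theta}=\int\Psi_{t}\,d\theta(t)$, where the \emph{weight}
$\theta$ is a probability measure on $T$. The model is \emph{identifiable} if
$\theta\mapsto\Psi_{\theta}$ is injective. For $|T|=p<\infty$ these are the
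models of \cite{BM}, and identifiability means that the $p$ basis elements are
affinely independent.

Finally, for $\F\subset\Q$, $0<\lambda\le1$ and $\Psi_{*}\in\Q$, we call
\[
\lambda\F+(1-\lambda)\Psi_{*}=\{\lambda\Psi+(1-\lambda)\Psi_{*}:\Psi\in\F\}
\]
the \emph{$\lambda$-copy of $\F$ with centre $\Psi_{*}$}. Its copulas are the
products $C^{\lambda}C_{*}^{1-\lambda}$. For instance, the $\lambda$-copy of
$\Q$ with centre $\Pi$ consists of all spectral measures with mass at least
$1-\lambda$ at every vertex.

\section{Identifiable models: construction and optimality}

\subsection{Models}

Let $\Gamma$ be a group of permutations of the coordinates, with orbits
$O_{1},\ldots,O_{r}$ in $\{1,\ldots,d\}$. Define
\[
\bar w_{a}=\frac{1}{|O_{a}|}\sum_{j\in O_{a}}w_{j},\qquad
\|\w\|_{\Gamma}=\max_{a=1,\ldots,r}\bar w_{a}.
\]
The main case is the trivial group, for which $r=d$ and
$\|\w\|_{\Gamma}=\max_{j}w_{j}$. Let $G$ be a $\Gamma$-invariant Borel set
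with $E\subsetneq G\subset\Delta$, let $\Q(G,\Gamma)$ be the set of
$\Gamma$-invariant elements of $\Q(G)$, and put
\begin{equation}\label{eq:rho}
\rho=\rho(G,\Gamma)=\sup_{\Psi\in\Q(G,\Gamma)}
\int_{G\setminus E}\|\w\|_{\Gamma}\,d\Psi(\w).
\end{equation}
For the trivial group, the integral is the part of the extremal coefficient
$\int\max_{j}w_{j}\,d\Psi$ that does not come from the vertices.

For $\w\in G\setminus E$ consider
\[
\Psi^{\w}=\Pi+\frac{1}{\|\w\|_{\Gamma}\,|\Gamma|}
\sum_{\gamma\in\Gamma}\nu_{\gamma\w}.
\]
Its mass at $\ev_{j}$, $j\in O_{a}$, is $1-\bar w_{a}/\|\w\|_{\Gamma}\ge0$, so
that $\Psi^{\w}\in\Q(G,\Gamma)$. For the trivial group its copula is the
Marshall--Olkin copula \cite{MO}
\[
\min_{j}u_{j}^{\alpha_{j}}\cdot\prod_{j}u_{j}^{1-\alpha_{j}},\qquad
\alpha_{j}=w_{j}/\max_{i}w_{i}.
\]
Inserting $\Psi^{\w}$ in \eqref{eq:rho} gives $\rho\ge1$, and
$\|\w\|_{\Gamma}\le\sum_{a}\bar w_{a}$ gives $\rho\le r$.

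Let $\tau(\w)$ be the lexicographically largest of the points $\gamma\w$, and
let $T_{0}$ be the Borel set of fixed points of $\tau$ in $G\setminus E$. The
\emph{Marshall--Olkin model} has the basis elements $\Pi$ and $\Psi^{\w}$,
$\w\in T_{0}$. Its weights can be read off from the mixture, because
\begin{equation}\label{eq:weights}
\theta(F)=\int_{\tau^{-1}(F)}\|\w\|_{\Gamma}\,d\Psi_{\theta}(\w)
\qquad(F\subset T_{0}\text{ Borel}),
\end{equation}
and the remaining weight belongs to $\Pi$. Thus the model is identifiable.
Conversely, suppose that $\Psi\in\Q(G,\Gamma)$ satisfies
\begin{equation}\label{eq:MO}
\int_{G\setminus E}\|\w\|_{\Gamma}\,d\Psi(\w)\le1.
\end{equation}
Then \eqref{eq:weights}, with $\Psi$ on the right, defines a weight $\theta$.
By invariance, $\Psi_{\theta}$ and $\Psi$ agree outside $E$, and by
\eqref{eq:rep} they are equal. The model therefore consists of all
$\Psi\in\Q(G,\Gamma)$ that satisfy \eqref{eq:MO}.

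\subsection{Optimality}

A continuous function $f$ on $\Delta$ will be called a \emph{test function} if
$0\le\int f\,d\Psi\le1$ for all $\Psi\in\Q$. Examples are $w_{j}\chi(\w)$ and
$\bar w_{a}\chi(\w)$ with continuous $\chi:\Delta\to[0,1]$. A \emph{box} is a
family of spectral measures
\[
\Phi_{I}=\Phi_{\emptyset}+\sum_{j\in I}v_{j}\qquad(I\subset\{1,\ldots,h\}),
\]
with $1\le h\le d$ and signed measures $v_{j}$, together with test functions
$f_{1},\ldots,f_{h}$. Its \emph{size} is $\sum_{j}\int f_{j}\,dv_{j}$. If $\F$
contains a box of size $\beta$, then every $\lambda$-copy of $\F$ contains a
box of size $\lambda\beta$.

\begin{lemma}\label{lem:box}
In any model, let $\theta_{I}$ ($I\subset\{1,\ldots,h\}$, $h\le d$) be
weights, and put
\[
\kappa=\max_{I,\ j\notin I}
\|\theta_{I\cup\{j\}}+\theta_{\emptyset}-\theta_{I}-\theta_{\{j\}}\|_{1}.
\]
Then, for all test functions $f_{1},\ldots,f_{h}$,
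\begin{equation}\label{eq:box}
\sum_{j=1}^{h}\int f_{j}\,
d\big(\Psi_{\theta_{\{j\}}}-\Psi_{\theta_{\emptyset}}\big)
\le1+d\,2^{d-2}\kappa.
\end{equation}
In particular, an identifiable model contains no box of size larger than $1$.
\end{lemma}

\begin{proof}
Let $u_{j}=\theta_{\{j\}}-\theta_{\emptyset}$ and
$z_{I}=\theta_{I}-\theta_{\emptyset}-\sum_{j\in I}u_{j}$. These signed
measures have total mass zero, and $\|z_{I}\|_{1}\le|I|\kappa$ by induction on
$|I|$. Take a Hahn decomposition for each $u_{j}$, and let $T_{I}$ be the set
of points that lie in the negative set of $u_{j}$ exactly for $j\in I$. The
sets $T_{I}$ partition $T$, and
\[
0\le\theta_{I}(T_{I})\le\theta_{\emptyset}(T_{I})
-\sum_{j=1}^{h}u_{j}^{-}(T_{I})+\frac{|I|\kappa}{2}.
\]
Summing over $I$ gives $\sum_{j}u_{j}^{-}(T)\le1+h2^{h-2}\kappa$. The function
$g_{j}(t)=\int f_{j}\,d\Psi_{t}$ has values in $[0,1]$. Hence the $j$-th term
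in \eqref{eq:box} is $\int g_{j}\,du_{j}\le u_{j}^{+}(T)=u_{j}^{-}(T)$, which
proves \eqref{eq:box}.

Every box satisfies
\begin{equation}\label{eq:mid}
\tfrac12(\Phi_{I\cup\{j\}}+\Phi_{\emptyset})
=\tfrac12(\Phi_{I}+\Phi_{\{j\}})\qquad(j\notin I).
\end{equation}
If $\Phi_{I}=\Psi_{\theta_{I}}$ in an identifiable model, it follows that
$\kappa=0$.
\end{proof}

No other basis can improve on the Marshall--Olkin model. In the following
theorem, competing bases need not be finite, invariant or concentrated on $G$.

\begin{theorem}\label{thm:factor}
Let $G$ be a $\Gamma$-invariant Borel set with $E\subsetneq G\subset\Delta$.
There is an identifiable model containing some $\lambda$-copy of
$\Q(G,\Gamma)$ if and only if $\lambda\le1/\rho(G,\Gamma)$. In this case, the
Marshall--Olkin model contains the $\lambda$-copy with centre $\Pi$.
\end{theorem}

\begin{proof}
If $\lambda\rho\le1$, then $\lambda\Psi+(1-\lambda)\Pi$ satisfies
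\eqref{eq:MO} for all $\Psi\in\Q(G,\Gamma)$.

For the converse it suffices, by Lemma~\ref{lem:box}, to find boxes in
$\Q(G,\Gamma)$ with sizes arbitrarily close to $\rho$. Let
$\Psi\in\Q(G,\Gamma)$. Partition $G\setminus E$ into the invariant sets
$U_{1},\ldots,U_{r}$, where $\w\in U_{a}$ if $a$ is the first index with
$\bar w_{a}=\|\w\|_{\Gamma}$. Put
\[
\Phi_{\emptyset}=\Pi,\qquad v_{a}=\int_{U_{a}}\nu_{\w}\,d\Psi(\w),\qquad
f_{a}(\w)=\bar w_{a}\chi(\w),
\]
where $\chi:\Delta\to[0,1]$ is continuous and vanishes on $E$. By
\eqref{eq:rep}, all $\Phi_{I}$ belong to $\Q(G,\Gamma)$. The size of this box
is $\int\|\w\|_{\Gamma}\chi(\w)\,d\Psi$. Now let $\chi$ increase to the
indicator of $\Delta\setminus E$, and take the supremum over $\Psi$.
\end{proof}

The factor can be evaluated in the cases of main interest. The last case shows
that the restriction is not caused by atoms. We write $\Q^{\infty}$ for the
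class of spectral measures with an infinitely differentiable Lebesgue density.

\begin{corollary}\label{cor:factor}
The largest $\lambda$ for which some identifiable model contains a
$\lambda$-copy of $\F$ is
\begin{enumerate}
\item[(a)] $1/r$ for $\F=\Q(\Delta,\Gamma)$, and in particular $1/d$ for
$\F=\Q$;
\item[(b)] $m/\{d(m-1)\}$ for $\F=\Q_{m}$;
\item[(c)] $1/d$ for $\F=\Q^{\infty}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For $0<\varepsilon<1$ let
$\mathbf{y}_{j}=(1-\varepsilon)\ev_{j}+(\varepsilon/d)(1,\ldots,1)$. The
measure $\sum_{j}\delta_{\mathbf{y}_{j}}$ belongs to $\Q(\Delta,\Gamma)$, and
$\|\mathbf{y}_{j}\|_{\Gamma}\ge(1-\varepsilon)/|O_{a}|$ for $j\in O_{a}$. Thus
$r(1-\varepsilon)\le\rho\le r$.

(b) On $G_{m}\setminus E$ we have $\max_{j}w_{j}\le1-1/m$, so that
$\rho\le d(1-1/m)$. Equality is attained by unit masses at the points
$(1-1/m)\ev_{j}+\ev_{j+1}/m$, with indices modulo $d$.

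(c) The factor $1/d$ is possible by (a). Choose probability measures
$\mu_{j}$ and $\mu_{j}'$ with smooth densities and mean $\mathbf{y}_{j}$,
supported by a small ball around $\mathbf{y}_{j}$ and by a disjoint concentric
shell respectively. We may assume that both sets lie in the relative interior
of $\Delta$ and that $w_{j}\ge1-\varepsilon$ on the ball. Put
$\Phi_{\emptyset}=\sum_{j}\mu_{j}'$, $v_{j}=\mu_{j}-\mu_{j}'$ and
$f_{j}=w_{j}\chi_{j}$, where the continuous function $\chi_{j}:\Delta\to[0,1]$
is $1$ on the ball and $0$ on the shell. This is a box in $\Q^{\infty}$ of
size at least $d(1-\varepsilon)$, and Lemma~\ref{lem:box} applies.
\end{proof}

For the full symmetric group, (a) gives $\lambda=1$, which is the unique
representation found in \cite{MS20}.

\section{Asymptotic results}

\subsection{Estimation of the weights}

A finite model can be made identifiable by a small perturbation of its basis.
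We first show that this does not circumvent Theorem~\ref{thm:factor} when the
perturbation is too small to be detected. Consider $n$ iid observations with
known margins, and a model with finitely many basis elements that may depend
on $n$ in any way. The sequence of models is called \emph{adequate} for $\F$
if
\[
\inf_{\theta}\TV\big(P_{\Psi_{\theta}}^{n},P_{\Phi}^{n}\big)\to0
\quad(n\to\infty)\qquad\text{for every }\Phi\in\F.
\]
The minimax risk for the weights in the $n$-th model is
$R_{n}=\inf_{\hat\theta}\sup_{\theta}\mathbb{E}_{\theta}\|\hat\theta-\theta\|_{1}$,
where the infimum extends over all estimators.

\begin{theorem}\label{thm:stat}
Let $G$, $\Gamma$ and $\rho$ be as in Theorem~\ref{thm:factor}.
\begin{enumerate}
\item[(a)] If $\lambda\rho>1$ and the models are adequate for a $\lambda$-copy
of $\Q(G,\Gamma)$, then
\[
\liminf_{n\to\infty}R_{n}\ge\frac{\lambda\rho-1}{d\,2^{d}}.
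\]
The same holds for $\Q^{\infty}$, with $d$ in place of $\rho$.
\item[(b)] If $\lambda\rho\le1$ and $G$ is finite, then the Marshall--Olkin
model is adequate for the $\lambda$-copy with centre $\Pi$, and
$R_{n}=O(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix a box $(\Phi_{I})$ of size $\beta>1$ in the $\lambda$-copy. By the
preceding proofs, $\beta$ can be arbitrarily close to $\lambda\rho$. There are
weights $\theta_{I}$, depending on $n$, with
\[
\alpha_{n}:=\max_{I}\TV\big(P_{\Psi_{\theta_{I}}}^{n},P_{\Phi_{I}}^{n}\big)\to0.
\]
In particular the copulas converge, so that $\Psi_{\theta_{I}}\to\Phi_{I}$
weakly. The left side of \eqref{eq:box} therefore tends to $\beta$, and
$\liminf\kappa_{n}\ge(\beta-1)/(d2^{d-2})$.

Let $I$ and $j$ attain the maximum in $\kappa_{n}$, and put
\[
\vartheta=\tfrac12(\theta_{I\cup\{j\}}+\theta_{\emptyset}),\qquad
\vartheta'=\tfrac12(\theta_{I}+\theta_{\{j\}}).
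\]
Then $\|\vartheta-\vartheta'\|_{1}=\kappa_{n}/2$. By \eqref{eq:max}, a sample
for the midpoint of two spectral measures is a fixed function of two
independent samples for the endpoints. Hence $P_{\Psi_{\vartheta}}^{n}$ and
$P_{\Psi_{\vartheta'}}^{n}$ are both within total variation distance
$2\alpha_{n}$ of $P_{\Phi}^{n}$, where $\Phi$ is the common midpoint in
\eqref{eq:mid}. Integrating the triangle inequality with respect to the
minimum of the two laws (Le Cam's two-point argument) gives
\[
\mathbb{E}_{\vartheta}\|\hat\theta-\vartheta\|_{1}
+\mathbb{E}_{\vartheta'}\|\hat\theta-\vartheta'\|_{1}
\ge\frac{\kappa_{n}}{2}(1-4\alpha_{n}).
\]
Thus $R_{n}\ge\kappa_{n}(1-4\alpha_{n})/4$, and the claim follows.

(b) Adequacy follows from Theorem~\ref{thm:factor}. Let
$A_{\theta}(\mathbf{v})=\int\max_{j}v_{j}w_{j}\,d\Psi_{\theta}(\w)\in[1/d,1]$,
$\mathbf{v}\in\Delta$, be the Pickands dependence function. The model is
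finite-dimensional and identifiable, so $\theta$ is an affine function of
finitely many values $A_{\theta}(\mathbf{v})$. The variable
$\log\max_{j}v_{j}X_{j}$ is Gumbel distributed with location
$\log A_{\theta}(\mathbf{v})$. As in \cite{BM}, its sample mean minus Euler's
constant is unbiased for $\log A_{\theta}(\mathbf{v})$, with variance
$\pi^{2}/(6n)$. Truncating to $[-\log d,0]$ and exponentiating yields an
estimator of $A_{\theta}(\mathbf{v})$ with mean absolute error at most
$\pi/\sqrt{6n}$, for every $\theta$.
\end{proof}

\subsection{Choice among identifiable models}

We now let the grid $G_{m}$ become fine. Positive constants $c$, $c_{0}$, $K$
and $m_{0}$ depend on $d$ and $\lambda$ only. Basis elements are not required
to be concentrated on the grid.

The lower bounds use the following random spectral measure. For fixed
$0<\eta\le1/(4d)$, the sets
\[
V_{j}=\{\w\in G_{m}\setminus E:w_{j}\ge1-\eta\}\qquad(j=1,\ldots,d)
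\]
are disjoint. Each has $L=\binom{\lfloor\eta m\rfloor+d-1}{d-1}-1$ points, and
$L/D\to\eta^{d-1}$ as $m\to\infty$. Given an integer $1\le b\le L$, fix in
each $V_{j}$ a system of $b$ disjoint blocks with $q=\lfloor L/b\rfloor$
points. Draw one point from every block, uniformly and independently. Let
$B_{j}$ be the set of points drawn in $V_{j}$, let $B=\bigcup_{j}B_{j}$, and
put
\begin{equation}\label{eq:random}
\Phi^{B}=\Pi+\frac{1-d\eta}{b}\sum_{\w\in B}\nu_{\w}.
\end{equation}
Since $(1-d\eta)\{1+(d-1)\eta\}\le1$, it follows from \eqref{eq:rep} that
$\Phi^{B}\in\Q_{m}$. Note that $P(F\subset B)\le q^{-|F|}$ for every fixed
finite set $F$.

For $\lambda\le1/d$, one identifiable model contains the $\lambda$-copy of
$\Q_{m}$ with centre $\Pi$. For $\lambda=1$, exponentially many simplices are
to be expected, as in triangulations of products of simplices \cite{DRS}. The
next result shows that exponential growth starts immediately above $1/d$, even
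for models of unlimited dimension.

\begin{theorem}\label{thm:lists}
Let $1/d<\lambda\le1$. For $m\ge m_{0}$ and any centre, the smallest number
$N$ of identifiable models whose union contains the $\lambda$-copy of $\Q_{m}$
satisfies
\[
\eu^{cD}\le N\le d^{D}.
\]
\end{theorem}

\begin{proof}
Take $\eta=(\lambda d-1)/(4d^{2})$, $q_{0}=\lceil(2^{d}\eu)^{1/\eta}\rceil$
and $b=\lfloor L/q_{0}\rfloor$. For large $m$, $b$ is at least a constant
multiple of $D$, and $q\ge q_{0}$. One of the $N$ models contains
$\lambda\Phi^{B}+(1-\lambda)\Psi_{*}$ with probability at least $1/N$.

Let $B'$ be an independent copy of $B$. For $I\subset\{1,\ldots,d\}$, let
$\Phi_{I}$ be the measure \eqref{eq:random} formed with $B_{j}$ for $j\in I$
and with $B_{j}'$ for $j\notin I$. By the Cauchy--Schwarz inequality, an event
of probability $\alpha$ that depends on independent variables holds for both
of two independent copies of one variable with probability at least
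$\alpha^{2}$. Apply this successively to $B_{1},\ldots,B_{d}$. It follows
that, with probability at least $N^{-2^{d}}$, the model contains all $2^{d}$
measures $\lambda\Phi_{I}+(1-\lambda)\Psi_{*}$.

These measures form a box. Take the test functions $f_{j}=w_{j}\chi_{j}$,
where $\chi_{j}:\Delta\to[0,1]$ is continuous and agrees on $G_{m}$ with the
indicator of $B_{j}\setminus B_{j}'$. If $|B\cap B'|\le\eta b$, the size of
the box is at least
\[
\lambda(1-d\eta)(1-\eta)(d-\eta)\ge\lambda d\{1-(d+2)\eta\}
\ge\lambda d-2d^{2}\eta>1,
\]
and by Lemma~\ref{lem:box} the model cannot contain it. The variable
$|B\cap B'|$ is binomial with parameters $db$ and $1/q$. Therefore
\[
N^{-2^{d}}\le P(|B\cap B'|>\eta b)\le2^{db}q^{-\eta b}\le\eu^{-b},
\]
which is the lower bound.

The upper bound is the classical pulling construction. We show by induction
that an $i$-dimensional face $\F$ of $\Q_{m}$ is covered by at most $d^{i}$
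simplices contained in $\F$. This is clear for $i=0$. Otherwise fix an extreme
point $\Psi^{\circ}$ of $\F$. A ray from $\Psi^{\circ}$ through another point
of $\F$ leaves $\F$ when the mass at one of the at most $d$ atoms $\w$ of
$\Psi^{\circ}$ becomes zero. The affine hull of the face
$\{\Psi\in\F:\Psi(\{\w\})=0\}$ does not contain $\Psi^{\circ}$. This face is
thus covered by at most $d^{i-1}$ simplices, and joining them to
$\Psi^{\circ}$ gives simplices again. These cover $\F$. Finally, apply the map
$\Psi\mapsto\lambda\Psi+(1-\lambda)\Psi_{*}$ to the covering of $\Q_{m}$.
\end{proof}

\subsection{Number of models and number of basis elements}

We now drop identifiability. Let $p(m,N,\lambda)$ be the smallest $p$ such
that the $\lambda$-copy of $\Q_{m}$ with centre $\Pi$ is contained in a union
of at most $N$ models with at most $p$ basis elements each. For $N=\lambda=1$
this is simply the number of extreme points of $\Q_{m}$.

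\begin{theorem}\label{thm:trade}
Let $0<\lambda\le1$ and $k=\lceil\lambda d\rceil$. For all $m\ge2$ and
$N\ge1$,
\begin{equation}\label{eq:trade}
c\Big(D+\frac{D^{k}}{(1+\log N)^{k-1}}\Big)\le p(m,N,\lambda)
\le K\Big(D+\frac{D^{k}}{(1+\log N)^{k-1}}\Big).
\end{equation}
Moreover, suppose that $1+\log N\le c_{0}D$, and that for every
$\Psi\in\Q_{m}$ one of $N$ given models with at most $p$ basis elements has a
member $\Psi_{\theta}$ with $\dist(\Psi,\Psi_{\theta})\le1-\lambda$. Then
\begin{equation}\label{eq:approx}
p\ge c\,D^{k}/(1+\log N)^{k-1}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a single model.} For $H\subset G_{m}\setminus E$, let
$\mathcal{B}(H)$ consist of the extreme points of all polytopes $\Q(J\cup E)$
with $J\subset H$ and $|J|\le k$. Extreme points are determined by their
supports, so that
\begin{equation}\label{eq:count}
|\mathcal{B}(H)|\le4^{d}(|H|+1)^{k}.
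\end{equation}
The convex hull of $\mathcal{B}(H)$ contains the $\lambda$-copy of
$\Q(H\cup E)$ with centre $\Pi$. It suffices to check this for an extreme
point $\Psi$ of $\Q(H\cup E)$, which has the form
$\Pi+\sum_{i=1}^{d}x_{i}\nu_{\w_{i}}$ with some terms possibly zero. Keeping
only $k$ of the $d$ terms gives an element of one of the polytopes
$\Q(J\cup E)$. The average over all choices of $k$ terms is
$(k/d)\Psi+(1-k/d)\Pi$. Mixing it with $\Pi\in\mathcal{B}(H)$ gives
$\lambda\Psi+(1-\lambda)\Pi$, because $\lambda\le k/d$.

\emph{Step 2: splitting a spectral measure.} Let $1\le s\le D$. Put $H_{0}=E$,
and partition $G_{m}\setminus E$ into groups $H_{1},\ldots,H_{s}$ of size at
most $2D/s$. Given $\Psi\in\Q_{m}$, start with the ordered list of its
restrictions to $H_{0},\ldots,H_{s}$. Each measure in the list carries a
\emph{label}, that is, a set of groups whose union supports it. The initial
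labels are $\{H_{0}\},\ldots,\{H_{s}\}$.

For $j=1,\ldots,d-1$ in turn, we modify the list so that
$\varphi_{j}(\mu)=\int(w_{j}-w_{d})\,d\mu$ vanishes for all its members $\mu$.
Members with $\varphi_{j}(\mu)=0$ are kept. Since $\varphi_{j}(\Psi)=0$, the
positive values of $\varphi_{j}$ and the moduli of the negative values have
the same sum $a$. Laid out in the order of the list, they define two
partitions of $[0,a]$ into intervals. Consider an interval of the common
refinement, of length $y$, which lies in the intervals of $\mu$ and $\mu'$. To
this interval we assign the measure
\[
\frac{y}{|\varphi_{j}(\mu)|}\,\mu+\frac{y}{|\varphi_{j}(\mu')|}\,\mu',
\]
labelled by the union of the two labels. The new list consists of the members
that were kept, followed by these measures in their natural order. It has at
most $s+1$ members, their sum is $\Psi$, and
$\varphi_{1},\ldots,\varphi_{j}$ vanish on each of them.

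The new list of labels is determined by the old one, by the signs of
$\varphi_{j}$, and by recording for each breakpoint whether it belongs to the
first partition, the second, or both. This leaves at most $9^{s+1}$
possibilities in each round. As $\Psi$ ranges over $\Q_{m}$, at most
$9^{(d-1)(s+1)}$ final lists of labels can therefore occur, and each final
label has at most $2^{d-1}$ groups. Every nonzero measure in a final list has
equal moments $\int w_{j}\,d\mu$ and is thus a multiple of a spectral measure.
Hence $\Psi$ is a convex combination of spectral measures, each supported by
the groups in one label.

\emph{Step 3: the upper bound.} For a final list of labels, take as basis the
union of the sets $\mathcal{B}(H)$, where $H$ is the set of non-vertex points
in the groups of one label. By steps 1 and 2, the resulting models cover the
$\lambda$-copy. By \eqref{eq:count}, each of them has at most
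\[
(s+1)\,4^{d}\,(2^{d}D/s+1)^{k}\le KD^{k}/s^{k-1}
\]
basis elements. Choose the largest $s\le D$ with $9^{(d-1)(s+1)}\le N$. Then
$s=D$ or $s\ge c(1+\log N)$, and the upper bound in \eqref{eq:trade} follows.
If there is no such $s\ge1$, then $N$ is bounded in terms of $d$, and the
single basis $\mathcal{B}(G_{m}\setminus E)$ suffices.

\emph{Step 4: sets on which a model has little mass.} We turn to
\eqref{eq:approx}. Put $\eta=(\lambda d-k+1)/(4d^{2})$ and
$V=\bigcup_{j}V_{j}$. Fix a model with basis $\Psi_{1},\ldots,\Psi_{p}$. For
each $t$, order the points of $V$ by decreasing mass under $\Psi_{t}$, and let
$W_{t,i}$ be the set of the first $i$ points. Call $F\subset V$ \emph{marked}
if $|F|\ge k$ and $F\subset W_{t,i}$ for some $t$ and some $i\le|F|/\eta$. The
number of marked sets with $l$ points is at most
\begin{equation}\label{eq:marked}
p\binom{\lfloor l/\eta\rfloor}{l}\le p\,(\eu/\eta)^{l}.
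\end{equation}

Suppose that $U\subset V$ contains no marked set. Then
$|U\cap W_{t,i}|\le k-1+\eta i$ for all $t$ and $i$. Let
$a_{1}\ge\cdots\ge a_{|V|}$ be the ordered masses of $\Psi_{t}$ on $V$, and
$a_{|V|+1}=0$. The moment conditions give $a_{1}\le1/(1-\eta)\le1+2\eta$ and
$\sum_{i}a_{i}\le d$. Summation by parts yields
\[
\Psi_{t}(U)=\sum_{i}(a_{i}-a_{i+1})\,|U\cap W_{t,i}|
\le(k-1)a_{1}+\eta\sum_{i}a_{i}\le k-1+3d\eta.
\]
The same bound then holds for $\Psi_{\theta}(U)$, whatever the weight
$\theta$.

\emph{Step 5: a model is rarely close to $\Phi^{B}$.} Remove marked sets from
$B$, one after the other, until the remainder $U$ contains none. Let
$Z=B\setminus U$. By \eqref{eq:random}, $\Phi^{B}(U)\ge d-d^{2}\eta-|Z|/b$. If
$\dist(\Phi^{B},\Psi_{\theta})\le1-\lambda$ for some $\theta$, then
$\Phi^{B}(U)-\Psi_{\theta}(U)\le(1-\lambda)d$, and step 4 gives
\[
|Z|/b\ge\lambda d-k+1-(d^{2}+3d)\eta=3d(d-1)\eta\ge\eta.
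\]
So $B$ contains disjoint marked sets with at least $\eta b$ points in total. A
given family of disjoint marked sets with $z\ge\eta b$ points in total lies in
$B$ with probability at most $q^{-z}\le\eu^{-\eta b}(\eu/q)^{z}$. Summing over
all families and using \eqref{eq:marked}, we obtain for $q\ge2\eu^{2}/\eta$
\begin{align}
P\Big(\min_{\theta}\dist(\Phi^{B},\Psi_{\theta})\le1-\lambda\Big)
&\le\eu^{-\eta b}\prod_{F\text{ marked}}\big\{1+(\eu/q)^{|F|}\big\}\nonumber\\
&\le\exp\Big\{-\eta b+p\sum_{l\ge k}\Big(\frac{\eu^{2}}{\eta q}\Big)^{l}\Big\}
\nonumber\\
&\le\exp\Big\{-\eta b+2p\Big(\frac{\eu^{2}}{\eta q}\Big)^{k}\Big\}.
\label{eq:rare}
\end{align}

\emph{Step 6: the lower bounds.} Take $b=\lceil2(1+\log N)/\eta\rceil$. If
$c_{0}$ is small enough, then $1+\log N\le c_{0}D$ forces $m$ to be so large
that $L\ge\eta^{d-1}D/2$, and it also implies $q\ge2\eu^{2}/\eta$. For one of
the $N$ models, the probability in \eqref{eq:rare} is at least
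$1/N\ge\eu^{-\eta b/2}$. Since $q\ge L/(2b)$, it follows that
\[
p\ge\frac{\eta b}{4}\Big(\frac{\eta L}{2\eu^{2}b}\Big)^{k},
\]
which proves \eqref{eq:approx}.

Finally, consider models that cover the $\lambda$-copy. A $D$-dimensional
polytope is not covered by finitely many convex sets of smaller dimension, so
$p\ge D+1$. This gives the lower bound in \eqref{eq:trade} if
$1+\log N>c_{0}D$. Otherwise we combine it with \eqref{eq:approx}, which
applies because $\dist(\Psi,\lambda\Psi+(1-\lambda)\Pi)\le1-\lambda$.
\end{proof}

Theorem~\ref{thm:trade} has a consequence that involves no shrinking. The best
possible approximation error in total variation decreases in steps of height
$1/d$. Define the \emph{error} of a list of models as the supremum over
$\Psi\in\Q_{m}$ of the distance $\dist$ from $\Psi$ to their union.

\begin{corollary}\label{cor:steps}
Let $d$ be fixed, $m\to\infty$ and $\log N=o(D)$.
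\begin{enumerate}
\item[(a)] If $k\in\{1,\ldots,d-1\}$ and
\[
\frac{D^{k}}{(1+\log N)^{k-1}}=o(p),\qquad
p=o\Big(\frac{D^{k+1}}{(1+\log N)^{k}}\Big),
\]
then the infimum of the errors of all lists of $N$ models with at most $p$
basis elements each tends to $1-k/d$.
\item[(b)] Any $N$ identifiable models with basis elements in $\Q_{m}$ have
error at least $1-1/d-o(1)$. The Marshall--Olkin model alone has error at most
$1-1/d$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use the upper bound in \eqref{eq:trade} with $\lambda=k/d$, and
\eqref{eq:approx} with a fixed $\lambda\in(k/d,(k+1)/d]$ arbitrarily close to
$k/d$. In (b), identifiability implies $p\le D+1=o(D^{2}/(1+\log N))$, so the
same lower bound applies with $k=1$. The last statement follows from
Theorem~\ref{thm:factor} and $\rho\le d$.
\end{proof}

\section{Examples}

\subsection{A bivariate example}

Let $d=2$ and $m=3$, and represent $(t,1-t)\in\Delta$ by $t$. This is the
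family used in \cite{BM} to show that identifiability can fail. Its extreme
points are
\[
\Psi_{1}=\delta_{0}+\delta_{1},\quad
\Psi_{2}=\delta_{1/3}+\delta_{2/3},\quad
\Psi_{3}=\tfrac12\delta_{0}+\tfrac32\delta_{2/3},\quad
\Psi_{4}=\tfrac32\delta_{1/3}+\tfrac12\delta_{1},
\]
and the relation observed there is
$\frac34\Psi_{2}+\frac14\Psi_{1}=\frac12(\Psi_{3}+\Psi_{4})$. The
Marshall--Olkin basis is $\Psi_{1},\Psi_{3},\Psi_{4}$. The relation says that
$\Psi_{2}$ enters this model after shrinking by the factor $3/4$. By
Corollary~\ref{cor:factor}(b), no identifiable model and no centre admit a
larger factor for the whole family.

One may instead try the basis
$(1-\varepsilon)\Psi_{i}+\varepsilon(\delta_{t_{i}}+\delta_{1-t_{i}})$,
$i=1,\ldots,4$, with distinct $t_{i}\in(0,1/3)$. It is identifiable for every
$\varepsilon\in(0,1)$. In \eqref{eq:max} with $\lambda=1-\varepsilon$, the
second vector contributes to the maximum with probability at most
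$d\varepsilon$. The perturbation therefore changes the law of $n$ observations
by at most $4n\varepsilon$ in total variation. If $n\varepsilon_{n}\to0$, the
models are adequate for $\Q_{3}$, and Theorem~\ref{thm:stat} with $\lambda=1$
and $\rho=4/3$ gives $\liminf R_{n}\ge1/24$.

\subsection{Higher dimensions}

For $d=3$ and the grid with $m=20$ used in the simulations of \cite{GS12}, we
have $D=228$. The optimal factor is $20/57\approx0.351$, and it is attained
with $229$ basis elements. Table~\ref{tab:three} shows the three regimes for
$d=3$ as $m\to\infty$.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
$\lambda$ & identifiable models needed & order of $p(m,N,\lambda)$\\
\hline
$(0,1/3]$ & $1$ & $D$\\
$(1/3,2/3]$ & exponential in $D$ & $D+D^{2}/(1+\log N)$\\
$(2/3,1]$ & exponential in $D$ & $D+D^{3}/(1+\log N)^{2}$\\
\hline
\end{tabular}
\caption{Covering the $\lambda$-copy of $\Q_{m}$ with centre $\Pi$, for $d=3$.}
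\label{tab:three}
\end{table}

Symmetry removes the dependence of the optimal factor on $d$. If the
components form two groups and are exchangeable within each group, then the
factor is $1/2$ in every dimension. Invariance under cyclic shifts already
gives the factor $1$.

\section{Final remarks}

The results above concern the weights of mixture models. The spectral measure
itself is always determined by the distribution of the data, and a model with
non-identifiable weights may still be useful for estimating the copula.
Likewise, $\Q_{m}$ has an identifiable parametrization by its masses under
linear constraints, as in \cite{GS12}. What is lost in that parametrization is
the interpretation of each parameter as the share of a fixed dependence
structure.

Several questions remain open. Theorem~\ref{thm:lists} gives the order of
$\log N$, but not the best constant as a function of $d$ and $\lambda$. The
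constant in Theorem~\ref{thm:stat}(a) has not been optimized.
Theorem~\ref{thm:factor} gives the best factor over all centres, and for a
prescribed centre other than $\Pi$ it gives only an upper bound. Finally,
Corollary~\ref{cor:steps} refers to total variation, and it makes no claim
about weaker distances between dependence structures.

\end{document}
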